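\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\begin{frontmatter}

\title{A converse of the Zermelo--Kuhn theorem for finite $n$-person rectangular game forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 1975 Gurvich characterized the finite two-person game forms that are Nash-solvable, that is, have a Nash equilibrium (NE) in pure strategies for all payoffs. His criterion, tightness, fails in both directions for three players. We obtain a criterion for any number of players for the finite \emph{rectangular} game forms, in which every outcome occupies a box. These include all finite extensive forms without chance, with arbitrary information sets and arbitrarily restricted strategy sets, when the outcomes are the plays.

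We prove that a rectangular form is Nash-solvable if and only if it is a subform of a game tree with perfect information and has the same patterns of unilateral deviations as this tree. It then has the same equilibrium outcomes as the tree for all payoffs, although it need not be tight. It suffices to test zero-sum payoffs with three values, and two values are not enough. We extend the structural characterization to forms with moves of chance, using stochastic trees. Without chance, Nash-solvability of a rectangular form given by a table is decidable in polynomial time, and a NE of a Nash-solvable one can be computed in polynomial time from a support oracle. Without rectangularity, the recognition problem is coNP-complete for three players.
\end{abstract}

\begin{keyword}
Nash equilibrium \sep Nash-solvability \sep rectangular game form \sep tightness \sep perfect information \sep Gallai coloring

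AMS subjects: 91A06, 91A18, 05C15
\end{keyword}
\end{frontmatter}

\section{Introduction}

We begin with an informal account of the results. The definitions follow in Section~\ref{s-def}.

A game form describes the rules of a game and leaves the payoffs open. It is \emph{Nash-solvable} if the rules alone guarantee a Nash equilibrium (NE) in pure strategies. The classical example is due to Zermelo and Kuhn \cite{Zer13,Kuh53}: a finite game tree with perfect information is solved by backward induction.

For two players Nash-solvability is well understood. Gurvich \cite{Gur75,Gur89} proved that it is equivalent to solvability of all zero-sum $\pm1$ games, and to a combinatorial property called \emph{tightness}. The zero-sum case goes back to Edmonds and Fulkerson \cite{EF70}. Gurvich and Naumova \cite{GN23} gave a short lexicographic proof and an algorithm that finds a NE when the form is given by an oracle.

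For three players tightness neither implies Nash-solvability nor follows from it \cite{Gur75,Gur89}; see also the counterexamples of Le Roux \cite{LR14}. General necessary and sufficient conditions for solvability were studied by Abdou and Keiding \cite{AK03}. Yet we show in Section~\ref{ss-hard} that recognizing Nash-solvable three-person forms is coNP-complete. So an efficient criterion can be expected only for special classes.

We consider the class of \emph{rectangular} forms, in which the strategy profiles that produce any given outcome form a direct product. This happens whenever the outcome is the whole play of an extensive game. The players may move simultaneously, forget their moves, or be confined to stationary strategies or to small automata. The class also contains forms that come from no extensive game.

Two earlier theorems are closest to ours. Gurvich \cite{Gur82} proved that a form is the normal form of a tree with perfect information if and only if it is rectangular and tight; see also \cite{Abd98,Gur09}. That theorem assumes tightness rather than the existence of equilibria. Dalkey \cite{Dal53} proved that an extensive form has a pure NE for all payoffs and chance probabilities if and only if its complete inflation has effectively perfect information. There a tree is given in advance, and strategies are restricted only by information sets.

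We describe all Nash-solvable rectangular forms. The \emph{star} of a strategy profile records its outcome and, for each player, the outcomes that this player can reach by deviating alone. Theorem~\ref{t-main} says that a rectangular form is Nash-solvable exactly when it is obtained from a tree with perfect information by deleting or duplicating strategies without losing any star. Its equilibrium outcomes then coincide with those of the tree, for all payoffs. In this sense perfect information is the only source of Nash-solvability among rectangular forms. Deleting strategies must be allowed, because a Nash-solvable rectangular form need not be tight (Section~\ref{ss-nontight}).

Theorem~\ref{t-main} also gives an $n$-person counterpart of the $\pm1$ test. For a rectangular form it is enough to solve the games in which every outcome has a single loser, apart from at most one draw. The draw cannot be omitted (Section~\ref{ss-draw}).

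In Section~\ref{s-chance} we extend the structural characterization to rectangular forms with moves of chance, a class that contains Dalkey's. In Section~\ref{s-alg} we derive polynomial algorithms for rectangular forms without chance.

\section{Basic definitions}
\label{s-def}

\subsection{Game forms, lines, and stars}

Let $I=\{1,\dots,n\}$, $n\ge2$, be the set of players. Player $i$ has a finite non-empty set of strategies $X_i$. The elements of $X=X_1\times\dots\times X_n$ are called \emph{situations}. We write $(y_i,x_{-i})$ for the situation obtained from $x$ by replacing $x_i$ with $y_i$. A \emph{game form} is a surjection $g:X\to\Omega$ onto a set of \emph{outcomes}. The \emph{support} $g(x_i)$ of a strategy is the set of outcomes of the situations in which it is used.

The \emph{$i$-line} of a situation $x$ is the set
\[
L_i(x)=\{g(y_i,x_{-i})\mid y_i\in X_i\},
\]
and the \emph{star} of $x$ is the tuple $(g(x);L_1(x),\dots,L_n(x))$. Two forms with the same players and outcomes are \emph{star-equivalent} if they have the same set of stars.

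\subsection{Payoffs and solvability}

A \emph{payoff} is a tuple $u$ of functions $u_i:\Omega\to\mathbb R$, $i\in I$. A situation $x$ is a NE of the game $(g,u)$ if $g(x)$ maximizes $u_i$ on $L_i(x)$ for every $i$. This depends only on the star of $x$. Hence star-equivalent forms have the same equilibrium outcomes for every payoff.

A payoff is \emph{zero-sum} if $\sum_iu_i=0$. It is a \emph{single-loser} payoff if at most one outcome is a \emph{draw}, worth $0$ to everybody, and in each other outcome one player, the \emph{loser}, pays $1$ to each opponent. Such a payoff is zero-sum and takes values in $\{1-n,0,1\}$.

A form is \emph{Nash-solvable}, \emph{zero-sum-solvable}, or \emph{single-loser-solvable} if $(g,u)$ has a NE for all, all zero-sum, or all single-loser payoffs $u$, respectively.

\subsection{Rectangular and positional game forms}

A \emph{box} is a non-empty product $Y=Y_1\times\dots\times Y_n\subseteq X$, and $Y_i$ is its \emph{$i$-side}. A form is \emph{rectangular} if the preimage of every outcome is a box. In this case we identify the outcomes with their boxes and denote them by capital letters. Thus $\Omega$ is a partition of $X$, and $g(Y)$ is the set of outcomes that meet $Y$.

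Let $T$ be a finite rooted tree whose leaves are the outcomes and whose inner nodes are owned by players. A strategy of player $i$ in $T$ selects a child at each node owned by $i$. A situation $s$ determines a path from the root to a leaf $g_T(s)$. The form $g_T$ is called \emph{positional}. It is Nash-solvable \cite{Kuh53}.

A form $g$ with the same outcomes is a \emph{subform} of $g_T$ if there are mappings $\sigma_i$ from $X_i$ to the strategies of $i$ in $T$ such that $g(x)=g_T(\sigma(x))$ for all $x$. Here $\sigma(x)=(\sigma_1(x_1),\dots,\sigma_n(x_n))$.

\subsection{Tight and semitight game forms}

A coalition \emph{can force} a set $Z\subseteq\Omega$ if its members have strategies that keep the outcome in $Z$ whatever the others do. A form is \emph{tight} if, for every non-empty proper coalition and every $Z$, either this coalition can force $Z$ or its complement can force $\Omega\setminus Z$.

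We need a weaker property. Say that $Z$ is \emph{avoidable} by player $i$ if it contains no $i$-line. Call $g$ \emph{semitight} if the following two conditions hold whenever $Z_i$ is avoidable by $i$ for each $i\in I$.
\begin{itemize}
\item[(S1)] The sets $Z_1,\dots,Z_n$ do not cover $\Omega$.
\item[(S2)] If they cover all outcomes except exactly one, $E$, then there is a situation $x$ with $g(x)=E$ and $L_i(x)\subseteq Z_i\cup\{E\}$ for all $i$.
\end{itemize}

\begin{remark}
\label{r-tight}
A tight form is semitight. Indeed, the opponents of $i$ cannot force $Z_i$, so $i$ has a strategy $x_i$ whose support is disjoint from $Z_i$. The resulting situation $x$ proves both (S1) and (S2). For $n=2$ condition (S1) is tightness itself. For general $n$ it is essentially the condition used by Peleg, Peters, and Storcken \cite{PPS02} to describe the effectivity functions that have a Nash-solvable representation.
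\end{remark}

\section{Semitightness and solvability}

The following is our main result.

\begin{theorem}
\label{t-main}
For a finite rectangular $n$-person game form $g$, these five statements are equivalent:
\begin{itemize}
\item[(i)] $g$ is Nash-solvable;
\item[(ii)] $g$ is zero-sum-solvable;
\item[(iii)] $g$ is single-loser-solvable;
\item[(iv)] $g$ is semitight;
\item[(v)] $g$ is a subform of a positional form $g_T$ and is star-equivalent to $g_T$.
\end{itemize}
\end{theorem}

Implications $(i)\Rightarrow(ii)\Rightarrow(iii)$ hold by definition. Also $(v)\Rightarrow(i)$, since $g_T$ is Nash-solvable and $g$ has the same equilibrium outcomes.

To prove $(iii)\Rightarrow(iv)$, take avoidable sets $Z_1,\dots,Z_n$ that leave at most one outcome uncovered. For each covered outcome choose as the loser a player $i$ whose set $Z_i$ contains it. Let the uncovered outcome, if there is one, be the draw. Let $x$ be a NE. Every player $i$ can reach an outcome outside $Z_i$, so nobody loses in $x$. Hence the draw $E$ exists and $g(x)=E$. An outcome of $L_i(x)$ outside $Z_i\cup\{E\}$ would give player $i$ the payoff $1>0$, so there is none. This proves (S1) and (S2).

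The remaining implication $(iv)\Rightarrow(v)$ is proved in the next two sections.

\section{Splitting theorem for semitight box partitions}
\label{s-split}

\subsection{Summary}

Let $g$ be rectangular. Two outcomes $C$ and $D$ \emph{conflict in} $i$ if $C_i\cap D_i=\emptyset$. Distinct outcomes are disjoint boxes, so they conflict in at least one player. They are \emph{$i$-adjacent} if they conflict in $i$ and in no other player. In particular, distinct outcomes of one $i$-line are $i$-adjacent.

A \emph{split} of a box $Y$ by player $i$ is a partition of $g(Y)$ into non-empty sets $\Omega'$ and $\Omega''$ such that every $C\in\Omega'$ conflicts in $i$ with every $D\in\Omega''$.

\begin{theorem}
\label{t-split}
Let $g$ be rectangular and semitight. Then any two distinct outcomes are $i$-adjacent for some $i$, and every box $Y$ with $|g(Y)|\ge2$ has a split.
\end{theorem}

For the rest of this section $g$ is rectangular and semitight. We first exclude some configurations that involve two or three players. Then we reduce the general case to these and apply Gallai's theorem on edge colorings.

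\begin{remark}
Coloring pairs of outcomes by players, and excluding the two patterns $\Pi$ and $\Delta$ that appear below, is Gurvich's approach to positional forms \cite{Gur82,Gur09}. The five outcomes in the second step of Lemma~\ref{l-one} correspond to the configuration around a three-colored triangle studied in \cite{ABG18}. Liu and Tang \cite{LT26} used it to prove the $\Delta$-conjecture. We do not use their theorem.
\end{remark}

\subsection{Localization}

The restriction of a Nash-solvable form to a box need not be Nash-solvable. The next lemma is a substitute for such a restriction. Adjacency always refers to the whole form $g$.

An \emph{$i$-cover} of a box $Y$ is a set of pairwise $i$-adjacent outcomes of $g(Y)$ whose $i$-sides cover $Y_i$. It may consist of a single outcome.

\begin{lemma}
\label{l-local}
Let $Y$ be a box. For each $i$, let $Z_i\subseteq g(Y)$ contain no $i$-cover of $Y$.
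\begin{itemize}
\item[(a)] The union of the sets $Z_i$ is not $g(Y)$.
\item[(b)] If this union omits exactly one outcome $E$ of $g(Y)$, then there is $z\in E$ such that $g(y_i,z_{-i})\in Z_i\cup\{E\}$ for all $i$ and all $y_i\in Y_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $Z_i^+=Z_i\cup\{C\in\Omega\mid C_i\cap Y_i=\emptyset\}$. By rectangularity, the added outcomes, taken over all $i$, are exactly those outside $g(Y)$. An outcome $g(y_i,z_{-i})$ with $y_i\in Y_i$ lies in $Z_i^+$ only if it lies in $Z_i$. So if $L_i(z)\subseteq Z_i^+$ for some $z\in X$, then $\{g(y_i,z_{-i})\mid y_i\in Y_i\}$ is an $i$-cover contained in $Z_i$. Hence $Z_i^+$ is avoidable by $i$. Now apply (S1) and (S2) to the sets $Z_i^+$.
\end{proof}

When we use this lemma, the sets $Z_i$ that are not mentioned are empty.

\subsection{Configurations of two players}

\begin{lemma}
\label{l-two}
No two outcomes conflict in exactly two players.
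\end{lemma}

\begin{proof}
Suppose that $C$ and $D$ conflict exactly in $i$ and $j$. Choose $x\in C$ and $y\in D$ that agree in all other coordinates. They span a box $Y$ of four situations. Put $E=g(y_i,x_{-i})$ and $F=g(y_j,x_{-j})$. Both differ from $C$ and from $D$. Since outcomes are boxes, each of $C,D,E,F$ meets $Y$ in just one situation. So no single outcome is an $i$-cover or a $j$-cover.

The outcomes $E$ and $F$ cannot be both $i$-adjacent and $j$-adjacent. By symmetry, assume that they are not $j$-adjacent. Then $Z_i=\{C,D\}$ and $Z_j=\{E,F\}$ contradict Lemma~\ref{l-local}(a).
\end{proof}

A set of outcomes is \emph{$\{i,j\}$-flat} if, for each $k\notin\{i,j\}$, their $k$-sides have a common element. Four outcomes $A,B,C,D$ \emph{form a $\Pi$} for players $i\ne j$ if the pairs $AB,BC,CD$ are $i$-adjacent and the pairs $CA,AD,DB$ are $j$-adjacent.

\begin{lemma}
\label{l-pi}
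No $\{i,j\}$-flat set of four outcomes forms a $\Pi$ for $i$ and $j$.
\end{lemma}

\begin{proof}
Suppose that $A,B,C,D$ do. Fix a strategy of each player $k\notin\{i,j\}$ in all four $k$-sides. Choose three rows in $C_i\cap A_i$, $A_i\cap D_i$, $D_i\cap B_i$, and three columns in $A_j\cap B_j$, $B_j\cap C_j$, $C_j\cap D_j$. On the resulting box $Y$ the form is
\[
\begin{array}{|c|c|c|}
\hline A&C&C\\ \hline A&E&D\\ \hline B&B&D\\ \hline
\end{array}
\]
for some outcome $E$; compare the form $g_9$ in \cite{GN23}. No row or column is constant, so no single outcome is an $i$-cover or a $j$-cover. No two of $A,E,D$ are $i$-adjacent, since they lie in one $j$-line, and $B,C$ are not $j$-adjacent. Thus $Z_i=\{A,E,D\}$ and $Z_j=\{B,C\}$ contradict Lemma~\ref{l-local}(a).
\end{proof}

\subsection{Forks}

A \emph{fork} for players $i\ne j$ is a triple of outcomes $(E;C,D)$ in which $C$ is $i$-adjacent to $E$ and $D$ is $j$-adjacent to $E$. Its \emph{defect} is the set of players
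\[
\{k\notin\{i,j\}\mid E_k\cap C_k\cap D_k=\emptyset\}.
\]

\begin{lemma}
\label{l-one}
The defect of a fork cannot consist of exactly one player.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $(E;C,D)$ be a fork for $i,j$ with defect $\{k\}$. Fix a strategy of every remaining player $l$ in $E_l\cap C_l\cap D_l$, and omit these strategies from the notation. Choose arbitrarily
\begin{gather*}
x_i\in E_i\cap D_i,\qquad x_j\in E_j\cap C_j,\qquad x_k\in E_k\cap C_k,\\
y_i\in C_i,\qquad y_j\in D_j,\qquad y_k\in E_k\cap D_k.
\end{gather*}
We claim that
\begin{equation}
\label{e-claim}
F=g(y_i,x_j,y_k)\ \text{ and }\ G=g(x_i,y_j,x_k)\ \text{ are $k$-adjacent.}
\end{equation}

Let $Y$ be the box spanned by the chosen strategies. Both situations $(x_i,x_j,\cdot)$ of $Y$ lie in $E$, while $(y_i,x_j,x_k)\in C$ and $(x_i,y_j,y_k)\in D$. We have $F\ne E$ and $G\ne E$, because $y_i\notin E_i$ and $y_j\notin E_j$. Since $k$ is in the defect, $y_k\notin C_k$. Hence $F\ne C$, and so $x_k\notin F_k$. Similarly, $y_k\notin G_k$.

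Let $R=g(Y)\setminus\{E,C,D,F,G\}$. An outcome $H\in R$ meets $Y$ only in situations $(y_i,y_j,\cdot)$, so $x_i\notin H_i$ and $x_j\notin H_j$. Put
\begin{align*}
Z_i&=\{C\}\cup\{H\in R\mid H\text{ is not $i$-adjacent to }E\},\\
Z_j&=\{D\}\cup\{H\in R\mid H\text{ is $i$-adjacent to }E\},\\
Z_k&=\{F,G\}.
\end{align*}
The union of these sets is $g(Y)\setminus\{E\}$. The set $Z_i$ contains no $i$-cover, because $x_i$ is not covered. Likewise $Z_j$ contains no $j$-cover. If \eqref{e-claim} fails, then $Z_k$ contains no $k$-cover, and Lemma~\ref{l-local}(b) provides a situation $z\in E$.

The outcome $g(y_i,z_{-i})$ differs from $E$. So it is $i$-adjacent to $E$ and lies in $Z_i$; hence it is $C$. In the same way $g(y_j,z_{-j})$ is $j$-adjacent to $E$ and lies in $Z_j$; hence it is $D$. Thus $z_k\in E_k\cap C_k\cap D_k$, a contradiction. This proves \eqref{e-claim}.

\emph{Step 2.} Rename players $i,j,k$ as $1,2,3$, and put $A^1=G$, $A^2=F$, $A^3=E$. Then $A^p$ and $A^q$ are $r$-adjacent whenever $\{p,q,r\}=\{1,2,3\}$. The fixed strategies of the remaining players lie in the sides of all three outcomes, and we keep them. For distinct $p,r\in\{1,2,3\}$ choose $s_r^p\in A^r_r\cap A^p_r$. Put
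\[
U=g(s_1^2,s_2^3,s_3^1),\qquad V=g(s_1^3,s_2^1,s_3^2).
\]
The triple $(A^3;A^2,A^1)$ is a fork for $1,2$ with defect $\{3\}$. Apply \eqref{e-claim} to it with
\[
(x_1,x_2,x_3)=(s_1^3,s_2^3,s_3^2),\qquad (y_1,y_2,y_3)=(s_1^2,s_2^1,s_3^1).
\]
We find that $U$ and $V$ are $3$-adjacent. The shift of indices $1\to2\to3\to1$ preserves the assumptions of this step and the definitions of $U$ and $V$. So these two outcomes are also $1$-adjacent, which is impossible.
\end{proof}

\begin{lemma}
\label{l-fork}
The defect of every fork is empty.
\end{lemma}

\begin{proof}
Otherwise choose a fork $(E;C,D)$, for players $i,j$, whose defect $K$ is non-empty and as small as possible. By Lemma~\ref{l-one}, $K$ contains two distinct players $l$ and $m$. Choose $x\in C$ such that $x_k\in E_k$ for all $k\ne i$, and $x_k\in D_k$ for all $k\notin K\cup\{i,j\}$. The sets $R=D_l\cap E_l$ and $S=D_m\cap E_m$ are non-empty. For $r\in R$ and $s\in S$ put
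\[
F^r=g(r,x_{-l}),\qquad G^s=g(s,x_{-m}).
\]
The outcome $F^r$ is $i$-adjacent to $E$, and the defect of the fork $(E;F^r,D)$ is contained in $K\setminus\{l\}$. By minimality it is empty. Hence $F^r_m$ meets $S$. Similarly, $G^s_l$ meets $R$.

We have $F^r\ne G^s$. Otherwise this box would contain $x$ and be equal to $C$, whereas $r\notin C_l$. The set of all outcomes $F^r$ and $G^s$ is $\{l,m\}$-flat. So, by Lemma~\ref{l-two}, $F^r$ and $G^s$ are either $l$-adjacent or $m$-adjacent. Let $N(r)$ be the set of $s\in S$ for which they are $l$-adjacent.

If $s\in F^r_m\cap S$, then $s\in N(r)$. If $r\in G^s_l\cap R$, then $s\notin N(r)$. Thus the sets $N(r)$ are non-empty and have no common element, so they do not form a chain. Choose $r,r'\in R$, $s\in N(r)\setminus N(r')$, and $s'\in N(r')\setminus N(r)$. Then $F^r,F^{r'}$ are distinct outcomes of $L_l(x)$, and $G^s,G^{s'}$ are distinct outcomes of $L_m(x)$. Therefore $G^s,F^r,F^{r'},G^{s'}$ form a $\Pi$ for $l$ and $m$, contrary to Lemma~\ref{l-pi}.
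\end{proof}

\subsection{Proof of Theorem \ref{t-split}}

By Lemmas~\ref{l-fork} and~\ref{l-two},
\begin{equation}
\label{e-fork}
\text{in a fork $(E;C,D)$ for $i,j$, the pair $CD$ is $i$- or $j$-adjacent.}
\end{equation}
Let $C\ne D$ be arbitrary outcomes. Take $x\in C$ and $y\in D$, and put
\[
C^t=g(y_1,\dots,y_t,x_{t+1},\dots,x_n),\qquad t=0,\dots,n.
\]
We show by induction that $C^t$ is equal to $C$ or is $k$-adjacent to $C$ for some $k\le t$. The step is clear if $C^{t-1}$ equals $C$ or $C^t$. Otherwise $(C^{t-1};C,C^t)$ is a fork for some $k<t$ and $t$, and \eqref{e-fork} applies. Since $C^n=D$, the first assertion follows.

Color each pair of outcomes by the unique player in which they conflict. By \eqref{e-fork}, there is no three-colored triangle $\Delta$. We use two classical results.
\begin{itemize}
\item \emph{Gallai's theorem} \cite{Gal67,GS04}. Let the edges of a complete graph with at least two vertices be colored with no three-colored triangle. Then its vertices can be partitioned into at least two parts so that all edges between any two given parts have the same color, and at most two colors occur between the parts.
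\item \emph{Seinsche's theorem} \cite{Sei74}. If a graph with at least two vertices has no induced path on four vertices, then it or its complement is disconnected.
\end{itemize}

Apply Gallai's theorem to $g(Y)$. Let $i\ne j$ be players such that every color between the parts is $i$ or $j$. Changing the strategy of any other player within $Y$ leaves the outcome in the same part. So if we fix the strategies of all other players in $Y$, every part still occurs. Hence the parts have an $\{i,j\}$-flat system of representatives.

By Lemma~\ref{l-pi}, the graph of color $i$ on the representatives has no induced path on four vertices. Its complement is the graph of color $j$. By Seinsche's theorem, the parts can be divided into two non-empty groups with only one color between the groups. This is a split of $Y$. \qed

\section{Stars of positional game forms}
\label{s-stars}

\subsection{Splitting trees}

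Let $g$ be rectangular, and let $\Omega',\Omega''$ be a split of $Y$ by player $i$. The sets
\[
Y_i'=Y_i\cap\bigcup_{C\in\Omega'}C_i,\qquad Y_i''=Y_i\cap\bigcup_{C\in\Omega''}C_i
\]
partition $Y_i$. They divide $Y$ into two boxes with outcome sets $\Omega'$ and $\Omega''$.

Start with $X$ and repeat this operation. If we end with boxes that have one outcome each, we obtain a \emph{splitting tree} $T$. Its nodes are boxes, its leaves are the outcomes, and each inner node is owned by the player who splits it. By Theorem~\ref{t-split}, the process never gets stuck when $g$ is semitight.

At a node $Y$ owned by $i$, let $\sigma_i(x_i)$ select the child whose $i$-side contains $x_i$. If $x_i\notin Y_i$, let it select either child. Then $g(x)=g_T(\sigma(x))$, so $g$ is a subform of $g_T$.

\subsection{Every star is needed}

The next statement completes the proof of Theorem~\ref{t-main}.

\begin{proposition}
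\label{p-stars}
Let $g$ be a subform of a positional form $g_T$. Then the star of $x$ in $g$ equals the star of $\sigma(x)$ in $g_T$, for every $x$. If $g$ is semitight, then every star of $g_T$ is a star of $g$.
\end{proposition}

\begin{proof}
A leaf $C$ lies in the $i$-line of a situation $s$ of $T$ if and only if every $s_j$, $j\ne i$, follows the path to $C$. Suppose that this holds for $s=\sigma(x)$. Take $y$ with $g(y)=C$. Then $\sigma_i(y_i)$ follows the same path, so $g(y_i,x_{-i})=C$. Thus $L_i(\sigma(x))\subseteq L_i(x)$, and the reverse inclusion is clear.

Now let $g$ be semitight, and let $s$ be a situation of $T$ with outcome $E$. A \emph{deviator} for a leaf $C$ is a player $j$ such that $s_j$ does not follow the path to $C$. We distribute the leaves $C\ne E$ among sets $Z_1,\dots,Z_n$. If $j$ is the only deviator for $C$, put $C$ in $Z_j$. If there are several, put $C$ in $Z_j$ for one deviator $j$ other than the player who deviates first along the path.

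The set $Z_i$ is avoidable by $i$ in $g$. Indeed, each line $L_i(x)$ contains the leaf $g_T(s_i,\sigma(x)_{-i})$, for which $i$ is not a deviator. By (S2), there is $x$ with $g(x)=E$ and $L_i(x)\subseteq Z_i\cup\{E\}$ for all $i$.

Let $C\in L_i(x)\setminus\{E\}$. The paths to $C$ and $E$ separate at a node of player $i$, so $i$ deviates first. Since $C\in Z_i$, there is no other deviator. Hence $L_i(x)\subseteq L_i(s)$.

Conversely, let $C=g_T(s_i',s_{-i})$. The leaf $C'=g_T(s_i',\sigma(x)_{-i})$ lies in $L_i(x)\subseteq L_i(s)$. So both $s_i'$ and $s_{-i}$ follow the path to $C'$, which gives $C=C'\in L_i(x)$. Thus $x$ and $s$ have the same star.
\end{proof}

\begin{remark}
We recover the result of \cite{Gur82} that a tight rectangular form is positional up to equivalent strategies. By Remark~\ref{r-tight}, such a form is a subform of some $g_T$. The support of any strategy $s_i$ of $T$ meets every $i$-line. By tightness it contains $g(x_i)$ for some $x_i$. Then $s_i$ follows every path that $\sigma_i(x_i)$ follows, so the two strategies are equivalent.
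\end{remark}

\section{Rectangular game forms with moves of chance}
\label{s-chance}

\subsection{Summary}

A \emph{rectangular form with chance} is a finite family of rectangular forms $g_\theta:X\to\Omega_\theta$ on the same $X$, together with probabilities $p_\theta>0$ that sum to $1$. The set $\Omega$ is the disjoint union of the sets $\Omega_\theta$. A situation $x$ produces the lottery $g(x)$ that gives probability $p_\theta$ to $g_\theta(x)$. The players maximize expected payoffs. Lines, stars, and subforms are defined as before, with lotteries in place of outcomes.

This model covers every finite extensive form with chance, with arbitrary information sets and arbitrary non-empty sets of admissible pure strategies. Let $\theta$ range over the pure strategies of chance that have positive probability. The set of situations leading to a given leaf under $\theta$ is either empty or a box that does not depend on $\theta$. So letting the payoff of a leaf depend on $\theta$ produces no new games in normal form.

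A \emph{stochastic tree} is a finite rooted tree with leaves $\Omega$ and two kinds of inner nodes. A \emph{chance node} has a fixed probability distribution on its children. A \emph{decision node} has an owner and a finite non-empty set of \emph{moves}, each of which is a probability distribution on its children. Distinct moves may lead to the same child. A strategy selects a move at each node of its player; thus the players always know the current node. The resulting form $g_T$ is Nash-solvable, by backward induction.

\begin{theorem}
\label{t-chance}
A finite rectangular form with chance is Nash-solvable if and only if, for some stochastic tree $T$, it is a subform of $g_T$ and is star-equivalent to $g_T$.
\end{theorem}

Sufficiency is immediate. For the rest of this section let $g$ be Nash-solvable. We merge splitting trees of the forms $g_\theta$ into one tree $T$, and then compare the stars of $g$ and $g_T$.

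\subsection{Merging the trees}

Payoffs that vanish outside $\Omega_\theta$ show that each $g_\theta$ is Nash-solvable. So it has a splitting tree $T_\theta$. Contract all edges of $T_\theta$ that join inner nodes with the same owner. The \emph{history} of a node is the sequence $h=(i_1,B^1,\dots,i_m,B^m)$ of the players who move and the boxes they select on the way to it. Put $B(h)=B^m$, and $B(h)=X$ for the empty history.

The chance nodes of $T$ are the histories that occur in at least one $T_\theta$. The root is the empty history. A history $h$ has the following children, each with the box $B(h)$:
\begin{itemize}
\item a decision node $(h,i)$ owned by $i$, for each player $i$ who owns $h$ in some $T_\theta$;
\item the corresponding outcome of $\Omega_\theta$, for each $\theta$ such that $h$ is a leaf of $T_\theta$.
\end{itemize}
The children of $(h,i)$ are the histories of the form $(h,i,B)$. The \emph{weight} $\pi(w)$ of a node $w$ is the sum of $p_\theta$ over the trees $T_\theta$ that give rise to $w$. A chance node $h$ leads to its child $c$ with probability $\pi(c)/\pi(h)$.

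For a node $v$ owned by $i$ and a strategy $x_i\in B(v)_i$, put
\[
a_v(x_i)=\{c\mid c\text{ is a child of }v\text{ and }x_i\in B(c)_i\}.
\]
Each tree $T_\theta$ that gives rise to $v$ gives rise to exactly one member of this set. Hence the weights of the members sum to $\pi(v)$. The moves at $v$ are the sets $a_v(x_i)$, where a member $c$ has probability $\pi(c)/\pi(v)$. Let $\sigma_i(x_i)$ select $a_v(x_i)$ if $x_i\in B(v)_i$, and any move otherwise.

A node $w$ is \emph{active} in a situation of $T$ if it is reached with positive probability. This probability is then $\pi(w)$. By induction on depth, $w$ is active in $\sigma(x)$ if and only if $x\in B(w)$. So $g$ is a subform of $g_T$. The tree has three further properties.
\begin{itemize}
\item[(T1)] Of two distinct moves at a node, neither contains the other.
\item[(T2)] Every child of a decision node is absent from some move. For any two children, some move contains exactly one of them.
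\item[(T3)] The decision children of a chance node $h$ have distinct owners, none of whom owns the parent of $h$.
\end{itemize}
Property (T1) holds because the moves have equal total weight. Property (T2) holds because the $i$-sides of the children of $v=(h,i)$ are distinct proper subsets of $B(v)_i$. Property (T3) follows from the construction and the contraction of edges.

Given numbers $b(w)$, assign to each leaf the sum of $b(w)/\pi(w)$ along its path. The expected value of this payoff is the sum of $b(w)$ over the active nodes. Say that a child $c$ of a decision node $v$ is \emph{missed} if $v$ is active and $c$ is not. The indicator of this event is the difference of two indicators of activity. So we may define payoffs by attaching arbitrary payments to missed children. By (T1), the move made at an active node differs from a move $a$ if and only if some member of $a$ is missed.

Fix a number $M$ greater than the number of nodes of $T$.

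\subsection{Plans}

A \emph{plan} is a set $P$ of decision nodes, with a prescribed move $a_v$ at each $v\in P$, that satisfies the following condition. If $v\in P$ and $w$ is a decision node above $v$, then $w\in P$ and $a_w$ contains the child of $w$ that leads to $v$. A strategy $x_k\in X_k$ \emph{follows} $P$ if $x_k\in B(v)_k$ and $a_v(x_k)=a_v$ for each $v\in P$ owned by $k$. A node of $P$ is \emph{lowest} if no node of $P$ lies below it.

\begin{lemma}
\label{l-plan}
For every plan, every player has a strategy in $g$ that follows it.
\end{lemma}

\begin{proof}
Let $P$ be a smallest plan that some player $k$ cannot follow. Deleting a lowest node gives a smaller plan. Hence all lowest nodes belong to $k$, and every other player can follow $P$.

Let $v$ be a node of $P$ of greatest depth. If $v$ is a child of the root, then $P=\{v\}$ by (T3), and $k$ can follow $P$ by the definition of a move. So $v$ has a grandparent $q\in P$. Its owner $i$ differs from $k$, by (T3).

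Let $Q\subseteq a_q$ be the set of children of $q$ that have a node of $P$ below them. For $c\in Q$ the only such node is $(c,k)$. By (T2), there is a move $a'$ at $q$ such that $Q\not\subseteq a'$, and $Q\cap a'\ne\emptyset$ if $|Q|\ge2$. Put $W=\{(c,k)\mid c\in Q\setminus a'\}$. Let $P'$ be obtained from $P$ by deleting $W$ and prescribing $a'$ at $q$. It is a smaller plan, so every player can follow it.

Let $w\in P$ be owned by $k$. Call a child $c$ of $w$ \emph{critical} if a node of $P$ lies below $c$, or if $w\in W$ and $c\in a_w$. We claim that $k$ has a strategy that misses no critical child, whatever the others do. If $P$ has a lowest node $v^*\notin W$, he follows $P\setminus\{v^*\}$. Otherwise $Q\cap a'=\emptyset$, so $|Q|=1$ and $v$ is the only lowest node. All nodes of $P$ then lie on the path to $v$. In this case any $x_k\in B(v)_k$ with $a_v(x_k)=a_v$ lies in the $k$-side of every critical child. This proves the claim.

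Define a payoff by two rules.
\begin{itemize}
\item The owner of each node of $P'$ pays a fine of $1$ for each missed member of the move that $P'$ prescribes there.
\item Player $k$ pays $M$ to player $i$ for each missed critical child.
\end{itemize}
Let $x$ be a NE of $g$. Player $k$ can secure more than $-M$, so no critical child is missed in $x$. Every other player can secure $0$ by following $P'$, and therefore pays no fine in $x$. Descending from the root, we see that all nodes of $P'$ are active and that all players other than $k$ follow $P'$.

In particular, the move at $q$ is $a'$, so the nodes of $W$ are inactive whatever $k$ does. Hence $k$ would get $0$ by following $P'$. So he pays no fine either, and $x_k$ follows $P'$. Since $x_k$ does not follow $P$, there is $w\in W$ with $a_w(x_k)\ne a_w$. Here $a_w(x_k)$ is defined, because $x_k\in B(q)_k=B(w)_k$.

Now let $i$ switch to a strategy that follows $P$. Then $q$ stays active, $w$ becomes active, and a critical child is missed. Player $i$ pays fines only at $q$. His payoff rises from $0$ to at least $M-|a'|>0$, a contradiction.
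\end{proof}

It follows that $x$ and $\sigma(x)$ always have the same star. Indeed, consider a situation $t=(t_i,\sigma(x)_{-i})$ of $T$. Its active decision nodes, with their moves, form a plan. If $y_i$ follows this plan, then $g(y_i,x_{-i})=g_T(t)$.

\subsection{Proof of Theorem \ref{t-chance}}

It remains to find the star of an arbitrary situation $s$ of $T$ in $g$. Write $s(w)$ for the move of $s$ at $w$. For a decision node $w$, let $d(w)$ be the set of owners of the decision nodes $v$ above $w$ at which the path to $w$ takes a child outside $s(v)$. Let $j$ be the owner of $w$. Attach the following payments to each missed member of $s(w)$.
\begin{itemize}
\item If $d(w)=\emptyset$, then $j$ pays a small fine of $1$.
\item If $d(w)=\{i\}$ with $i\ne j$, then $j$ pays a large fine of $M^2$, and $i$ receives $M$.
\end{itemize}
There are no other payments. Let $x$ be a NE of $g$. Then $t=\sigma(x)$ is a NE of $g_T$, since it has the same star.

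Every player $j$ secures at least $0$ by playing $s_j$, and his total receipts are always less than $M^2$. So no large fine is paid in $t$. Then nobody receives anything, and so no small fine is paid either. All payoffs in $t$ are $0$. Descending from the root, we see that $t$ agrees with $s$ at every node $w$ with $d(w)=\emptyset$. Hence $g_T(t)=g_T(s)$.

Consider any deviation $(s_i',t_{-i})$. If $w$ is active in it and $d(w)\ne\emptyset$, then the first departure from $s$ on the path to $w$ is made by $i$. So $i\in d(w)$, and $i$ pays no large fine.

Suppose that $t(w)\ne s(w)$ at an active node $w$ of another player, and take such a node of least depth. Then $d(w)=\{i\}$. So $i$ receives at least $M$ and pays less than $M$, which is impossible because $t$ is a NE. Therefore $g_T(s_i',t_{-i})=g_T(s_i',s_{-i})$ for all $i$ and $s_i'$. Thus $s$, $t$, and $x$ have the same star. \qed

\section{Recognizing solvability and computing NE in polynomial time}
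\label{s-alg}

We return to forms without chance. As in \cite{GN23}, a form may be given by an oracle, and the number of strategies may be exponential in $|\Omega|$. Our oracle differs from the one in \cite{GN23}, which solves $\pm1$ games. A \emph{support oracle} $\cO$ lists $\Omega$. Given a player $i$ and a set $S\subseteq\Omega$, it returns a strategy $x_i$ with $S\subseteq g(x_i)$ or reports that there is none. In an extensive form this means finding an admissible strategy consistent with some given plays.

\begin{theorem}
\label{t-alg}
Let $g$ be a finite rectangular form, with $n$ part of the input.
\begin{itemize}
\item[(a)] If $g$ is given by its table, then its Nash-solvability can be decided in polynomial time.
\item[(b)] If $g$ is Nash-solvable and is given by a support oracle, then a NE for any rational payoff can be found with at most $n|\Omega|^2$ oracle calls and polynomial additional time.
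\end{itemize}
\end{theorem}

\begin{proof}
Player $i$ can split $Y$ if and only if the graph on $g(Y)$ that joins the outcomes not conflicting in $i$ is disconnected. So, knowing the conflicts, we can run the splitting process of Section~\ref{s-stars} on sets of outcomes in polynomial time.

(a) If the process gets stuck, then $g$ is not Nash-solvable, by Theorems~\ref{t-main} and~\ref{t-split}. Otherwise we obtain a splitting tree $T$. By Proposition~\ref{p-stars} and Theorem~\ref{t-main}, $g$ is Nash-solvable if and only if it has as many distinct stars as $g_T$. The stars of $g$ can be listed from the table.

To count the stars of $g_T$, let $\lambda_j(v)$ and $\tau(v)$ be the numbers of $j$-lines and of stars of the subtree at $v$. At a leaf they equal $1$. If $v$ is owned by $i$ and has children $v',v''$, then
\begin{gather*}
\lambda_i(v)=\lambda_i(v')\lambda_i(v''),\qquad
\lambda_j(v)=\lambda_j(v')+\lambda_j(v'')\quad(j\ne i),\\
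\tau(v)=\tau(v')\lambda_i(v'')+\tau(v'')\lambda_i(v').
\end{gather*}
The last formula holds because a star consists of a star of the selected child and an $i$-line of the other child. All these numbers are at most $2^{|\Omega|}$.

(b) Outcomes $C$ and $D$ conflict in $i$ if and only if no support of $i$ contains both. So $n\binom{|\Omega|}{2}$ calls give a splitting tree $T$. Find a NE $s$ of $g_T$ by backward induction. By Proposition~\ref{p-stars}, its star is the star of some situation $y$ of $g$.

Put $S_i=\bigcup_{j\ne i}L_j(s)$. Since $S_i\subseteq g(y_i)$, the oracle returns a strategy $x_i$ with $S_i\subseteq g(x_i)$, for each $i$. By rectangularity, $g(x)=g(y)$ and $L_j(x)\supseteq L_j(y)$ for all $j$. The $j$-sides of the outcomes of any $j$-line partition $X_j$, so these inclusions are equalities. Hence $x$ has the same star as $s$ and is a NE.
\end{proof}

\section{Examples}

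\subsection{A Nash-solvable rectangular form that is not tight}
\label{ss-nontight}

Consider the following tree. Player $2$ selects a bit $a$. Then player $3$, knowing $a$, selects a bit $b$. Finally, player $1$, knowing both, selects a bit $c$. The outcome is $(a,b,c)$. From the $16$ strategies of player $1$, delete the one that always selects $c=1$.

The star of a situation depends on the moves of player $1$ at only three of his four nodes. These are the node that is reached and the two nodes that players $2$ and $3$ can reach by deviating alone. The move at the fourth node can be set to $0$. So no star is lost, and the new form is Nash-solvable. Yet player $1$ cannot force $c=1$, and his opponents cannot force $c=0$. Thus tightness cannot replace (iv) in Theorem~\ref{t-main}.

\subsection{Two payoff values are not enough}
\label{ss-draw}

Let $X=\{0,1\}^3$, and take its well-known partition into the five boxes
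\[
000,\qquad 111,\qquad 01{*},\qquad {*}01,\qquad 1{*}0.
\]
The first two conflict in all three players. So this form is not Nash-solvable, by Theorems~\ref{t-main} and~\ref{t-split}.

Yet it has a NE whenever each $u_i$ takes at most two values. Indeed, a finite game without a NE has a cycle of strict unilateral improvements. The unilateral changes that alter the outcome form three paths:
\[
(000,100,101,111),\qquad (000,010,110,111),\qquad (000,001,011,111).
\]
A simple cycle consists of two of them. By cyclic symmetry we may take the first two. In one direction along this cycle, player $1$ changes the outcome from $000$ to $1{*}0$ and later from $1{*}0$ to $01{*}$. In the other direction both changes are reversed. In either case $u_1$ takes three values.

\subsection{Forms that are not rectangular}
\label{ss-hard}

The last example shows that rectangularity cannot be dropped from Theorem~\ref{t-alg}(a) unless $\mathrm P=\mathrm{NP}$. It uses the unanimity rule and the modulo game familiar from Nash implementation \cite{Mas99,Sai88}.

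\begin{proposition}
Deciding whether a three-person game form given by its table is Nash-solvable is coNP-complete.
\end{proposition}

\begin{proof}
Three weak orders on $\Omega$ that admit no NE certify a negative answer. For hardness we reduce from the NP-complete problem of $3$-colorability \cite{GJ79}. Take a graph with at least three vertices, none of them isolated.

A \emph{message} is a tuple $(v,w_1,w_2,w_3)$, where $v$ is a vertex and $w_1,w_2,w_3$ are neighbors of $v$, not necessarily distinct. A strategy consists of a message and a residue modulo $3$. The outcomes are the vertices and three symbols $d_1,d_2,d_3$. If all players send $(v,w_1,w_2,w_3)$, the outcome is $v$. If all except player $i$ send it, the outcome is $w_i$. If the three messages are distinct, the outcome is $d_i$, where $i$ is congruent to the sum of the residues. The table has polynomial size.

Suppose that the graph has a proper coloring with colors $1,2,3$. Let $u_i$ be $2$ on $d_i$, $1$ on the vertices whose color is not $i$, and $0$ elsewhere. If all messages agree, the player whose number is the color of $v$ gains by changing his message. If exactly two agree, either of their senders can obtain $2$ with a third message and a suitable residue. If all differ, a player who gets $0$ gains by changing his residue. So there is no NE.

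Conversely, suppose that $u$ admits no NE. For each vertex $v$ there is a player $i$ such that $u_i(w)>u_i(v)$ for all neighbors $w$ of $v$. Otherwise we could choose neighbors $w_i$ with $u_i(w_i)\le u_i(v)$, and unanimity on $(v,w_1,w_2,w_3)$ would be a NE. Color $v$ by such a player. Adjacent vertices receive different colors.
\end{proof}

\end{document}
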